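\documentclass{llncs}
\usepackage{amssymb,amsmath}
\usepackage{algorithm}

\newcommand{\set}[1]{\{#1\}}
\newcommand{\Attr}{\mathit{Attr}}
\newcommand{\Tr}{\mathit{Tr}}
\newcommand{\cl}{\mathit{cl}}
\newcommand{\load}{\mathit{load}}
\newcommand{\wh}{\widehat}
\newcommand{\Local}{\mathsf{LocalSearch}}
\newcommand{\Global}{\mathsf{GlobalSearch}}

\title{B\"uchi Games in Time $O(n\cdot m/\log n)$\\ for Every Outdegree}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
B\"uchi games with $n$ states, $m$ edges and maximum outdegree $\delta\ge 2$ are
known to be solvable in time $O(n\cdot m\cdot\log\delta/\log n)$ and in time
$O(n^2)$. We give two deterministic algorithms.
The first runs in time $O(m+n\cdot\wh{m}/\log n)$, where $\wh{m}$ counts at most
$\log n$ outgoing edges for each state. This is $O(n\cdot m/\log n)$ for every
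outdegree, and it is always $O(n^2)$. It improves on both known bounds whenever
$m=\omega(n)$ and $m=o(n\log n)$, and also on some denser graphs; for bounded
outdegree it matches the known bound $O(n^2/\log n)$.
The second runs in time $O(k\cdot m\cdot\log\log m/\log k)$, where $k\ge2$ is the
number of states that belong to the B\"uchi player or are successors of states
of the opponent. If the players move alternately, then $k$ is the number of
states of the B\"uchi player.
\end{abstract}

\section{Introduction}

In a B\"uchi game two players push a token along the edges of a directed graph
with $n$ states and $m$ edges, and the owner of the current state selects the next
one. Player~1 wins if the token enters a given set $B$ infinitely often. We study
the time needed to compute the states from which each player wins.

The classical algorithm looks for a \emph{trap}, that is, a set of states outside
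$B$ in which player~2 can hold the token forever. It deletes the trap together with
all states from which player~2 can force the token into it, and repeats. A search
costs $O(m)$ and may delete only a few states, so the total time is $O(n\cdot m)$.

Chatterjee, Jurdzi\'nski and T.~Henzinger~\cite{CJH03} obtained the bound
$O(n^2/\log n)$ for constant outdegree by finding small traps with a forward search.
After splitting states, this gives $O(m^2/\log m)$ for all graphs.
Chatterjee, T.~Henzinger and Piterman~\cite{CHP} extended the method to maximum
outdegree $\delta\ge2$, with running time $O(n\cdot m\cdot\log\delta/\log n)$.
The factor $\log\delta$ appears because a forward search that branches $\delta$
ways can only afford depth $O(\log n/\log\delta)$.
Later Chatterjee and M.~Henzinger~\cite{CH14} reached $O(n^2)$ by searching in a
hierarchy of sparse subgraphs. To our knowledge these are the best bounds in terms of
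$n$, $m$ and $\delta$.

We present two deterministic algorithms, both of which apply to all game graphs.
The first (Section~\ref{sec:first}) removes the factor $\log\delta$. Let $d(v)$ be
the outdegree of the state $v$. The algorithm uses linear space and time
\[
O\Big(m+\frac{n\cdot\wh{m}}{\log n}\Big),
\qquad\text{where}\qquad
\wh{m}=\sum_{v}\min\set{d(v),\log n}.
\]
Since $\wh{m}\le\min\set{m,\,n\log n}$, the time is
$O(\min\set{n\cdot m/\log n,\ n^2})$. Thus one bound implies all three earlier
ones. It is asymptotically smaller than each of them whenever $m=\omega(n)$ and
$m=o(n\log n)$. On denser graphs with few states of large outdegree the gain can be as
large as $\log n$.

The main new ingredient is a \emph{cost} of a set of states, which takes the place
of its cardinality. The cost has two properties, neither of which depends on the
degrees: a forward search meets at most $2^L$ sets of cost at most $L$, and the
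costs of all traps deleted during a run add up to $O(n)$.

The second algorithm (Section~\ref{sec:second}) replaces $n$ by a smaller
parameter. Let $k$ be the number of states that belong to player~1 or are successors
of player~2 states. When player~1 picks an action and player~2 picks its outcome, $k$
counts the states of the system, whereas $n$ also counts the state--action pairs.
The classical algorithm takes time $O(k\cdot m)$. For $k\ge 2$ we obtain
$O(k\cdot m\cdot\log\log m/\log k)$, again for arbitrary degrees, at the price of
superlinear space.

Both gains are logarithmic at most. We do not improve the worst case $O(n^2/\log n)$
for bounded outdegree, nor the worst case $O(n^2)$ over all graphs with $n$ states.

Several of our tools come from earlier work. The combination of local and global
searches is that of~\cite{CJH03,CHP}, and exhaustive search for small winning sets
also underlies~\cite{JPZ08}. Our global search is a weighted form of the
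hierarchical decomposition of~\cite{CH14}, which goes back to~\cite{HKW99}. The idea
of charging the player~2 predecessors of a trap is also from~\cite{CH14}.
Counting connected sets through percolation is a classical device~\cite{Kes82};
related tools in parameterized algorithms are random separation~\cite{CCC06} and the
bound of~\cite{FV12} on connected sets with few neighbours. The sets we count may
have exponentially many neighbours in terms of their cost, or more, and for this
reason we use a dependent percolation.
Section~\ref{sec:second} uses exponential weights as in online
routing~\cite{AAP93}.

\section{Definitions}

We mostly keep the notation of~\cite{CHP}. Logarithms are to base~2. Running times
refer to a random-access machine with words of $O(\log n)$ bits, and graphs are given
by adjacency lists.

\medskip\noindent{\bf Game graphs.}
A \emph{game graph} $G=((S,E),(S_1,S_2))$ is a finite directed graph in which every
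state has a successor, with $S$ partitioned into the states $S_1$ of player~1 and
the states $S_2$ of player~2. We write $E(u)$ for the set of successors of $u$, and
$E(U)=\bigcup_{u\in U}E(u)$. The set of \emph{player~2 predecessors} of $y$ is
\[
P(y)=\set{x\in S_2\mid y\in E(x)}.
\]

\smallskip\noindent{\em Plays and strategies.}
A \emph{play} is an infinite path. A \emph{strategy} of a player assigns to each
finite path that ends in a state of that player a successor of this state. A start
state and one strategy for each player determine a play.

\smallskip\noindent{\em Objectives and winning sets.}
A set $B\subseteq S$ of \emph{B\"uchi states} is given. Player~1 wins the plays that
visit $B$ infinitely often, and player~2 wins all other plays. For
$\ell\in\set{1,2}$, the set $W_\ell(G)$ consists of the states from which player~$\ell$
has a strategy that wins against every strategy of the opponent. B\"uchi games are
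determined: $W_1(G)$ and $W_2(G)$ partition $S$~\cite{McN93,Thomas97}. It therefore
suffices to compute $W_2(G)$.

\section{Iterative Algorithms and Traps}

Like the classical algorithm, our algorithms delete one trap after another. This
section collects the standard facts behind this scheme.

\smallskip\noindent{\em Traps.}
A \emph{trap} is a nonempty set $T\subseteq S\setminus B$ such that
$E(u)\subseteq T$ for all $u\in T\cap S_1$, and $E(u)\cap T\neq\emptyset$ for all
$u\in T\cap S_2$. In the terminology of~\cite{CHP}, it is a nonempty player~1 closed
set without B\"uchi states. For $X\subseteq S\setminus B$ let $\Tr(X)$ be the union
of all traps contained in $X$. It is either empty or a trap.

\begin{proposition}\label{prop:trap}
Given $X\subseteq S\setminus B$, the outdegrees of its states, and the list of the
$e$ edges with both ends in $X$, the set $\Tr(X)$ can be computed in time
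$O(1+|X|+e)$.
\end{proposition}
\begin{proof}
Start with $X$. Repeatedly discard a player~1 state that has a successor outside the
current set, or a player~2 state that has no successor inside it. No state of a trap
contained in $X$ is discarded, and what remains is empty or a trap. With one counter
for each state, every listed edge is handled a constant number of times.
\qed
\end{proof}

\noindent{\em Attractors.}
The \emph{attractor} $\Attr_\ell(U)$ is the least superset $A$ of $U$ that contains
every state of player~$\ell$ with some successor in $A$, and every state of the
opponent with all successors in $A$. From $A$, player~$\ell$ can force a visit to
$U$. The states outside $A$ induce a (possibly empty) game graph $G-A$, with B\"uchi
states $B\setminus A$. If predecessor lists and outdegrees are maintained, then a
backward search computes and deletes $A$ in time proportional to the number of edges
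incident with $A$. So all deletions of a run together take time $O(m)$.

\begin{proposition}\label{prop:remove}
The following assertions hold.
\begin{enumerate}
\item If $T$ is a trap and $A=\Attr_2(T)$, then every player~2 state outside $A$ has
the same successors in $G-A$ as in $G$, and $W_2(G)=A\cup W_2(G-A)$.
\item If $G$ has no trap, then $W_2(G)=\emptyset$.
\end{enumerate}
\end{proposition}
\begin{proof}
(1) The claim on successors holds by the definition of $A$. From $A$ player~2 wins by
reaching $T$ and staying there. Only player~1 can leave $G-A$, and doing so leads
to $A$. Hence $W_\ell(G-A)\subseteq W_\ell(G)$ for both players, and determinacy
gives the equality.
(2) The complement of $\Attr_1(B)$ is empty or a trap. So it is empty, and player~1
can force a further visit to $B$ from every state.
\qed
\end{proof}

From now on $G$, $S$, $S_1$, $S_2$, $E$, $B$ and $P$ refer to the \emph{current} graph
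of the algorithm under discussion. The numbers $n\ge2$ and $m\ge n$ and the
outdegrees $d(v)$ refer to the input graph.

\section{Improved Algorithm for Arbitrary Outdegree}\label{sec:first}

In this section we prove the bound $O(m+n\cdot\wh{m}/\log n)$.

\medskip\noindent{\bf Notation.}
The following parameters are fixed by the input graph:
\[
L=\Big\lceil\frac{\log n}{6}\Big\rceil,\qquad
M=\sum_v\min\set{d(v),L},\qquad
H=\set{v\mid d(v)>L}.
\]
We have $n\le M\le\wh{m}$ and $|H|\le M/L$. Let $J$ be the least integer with
$2^JL\ge n$; then $1\le 2^J\le 2n/L$.

A state $y$ is \emph{light} if $|P(y)|\le L$. For $U\subseteq S$ let
\[
K(U)=(U\cap S_2)\cup\bigcup_{y\in U}P(y),\qquad
N(U)=\set{y\in E(K(U))\mid y\text{ is light}}.
\]
If $U$ is a trap, then $K(U)\subseteq\Attr_2(U)$. Thus $K(U)$ is deleted with $U$,
and every state of $N(U)$ is deleted or loses a predecessor. The \emph{cost} of $U$ is
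\[
c(U)=|U|+|K(U)|+\sum_{y\in N(U)}2^{-|P(y)\setminus K(U)|},
\]
and $U$ is \emph{cheap} if $c(U)\le L$. Three facts follow from the definition.
\begin{enumerate}
\item[(C1)] If $U\subseteq U'$, then $c(U)\le c(U')$, because $K(U)\subseteq K(U')$
and $N(U)\subseteq N(U')$.
\item[(C2)] Every state of a cheap set is light.
\item[(C3)] If $U$ is cheap, then $|N(U)|\le L\cdot 2^L$, because each term of the
sum is at least $2^{-L}$.
\end{enumerate}

Let $\cl(U)$ be the least superset of $U$ that contains all successors of its
player~1 states. Finally, for $0\le j\le J$ let $X_j$ be the set of states
$u\in S\setminus B$ such that
\[
\text{(a)}\ \ u\in S_2\ \text{ or }\ |E(u)|\le 2^jL,
\qquad\text{and}\qquad
\text{(b)}\ \ |P(u)\cap H|\le 2^jM/n .
\]

\medskip\noindent{\bf Informal description of the algorithm.}
Algorithm~\ref{alg:first} keeps a set $Q$ of states that meets every cheap trap.
While $Q$ is nonempty, it takes a state $v\in Q$ and tries to grow a cheap trap around
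$v$. A player~1 state brings in all its successors. For a player~2 state the search
branches over the light successors, and a branch is abandoned as soon as its cost
exceeds $L$. When $Q$ is empty, the algorithm looks for a trap in the growing sets
$X_0,X_1,\ldots,X_J$. This global search is slow, but the deletion of the trap that it
finds makes enough progress to pay for it.

\begin{algorithm}[t]
\caption{\bf B\"uchi games of arbitrary outdegree}
\label{alg:first}
\begin{tabbing}
aa \= aaa \= aaa \= aaa \= aaa \kill
\> {\bf Input:} a game graph $G$ and $B\subseteq S$.\quad {\bf Output:} a set $W$ of states.\\
\> 1. $W:=\emptyset$; $Q:=S$\\
\> 2. {\bf loop}\\
\>\> 2.1 {\bf if} $Q\neq\emptyset$ {\bf then} take some $v$ out of $Q$; $T:=\Local(v)$\\
\>\> 2.2 {\bf else} $T:=\Global$; {\bf if} $T=\emptyset$ {\bf then return} $W$\\
\>\> 2.3 {\bf if} $T\neq\emptyset$ {\bf then}\\
\>\>\> $A:=\Attr_2(T)$; $W:=W\cup A$; $G:=G-A$; $Q:=Q\setminus A$\\
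\>\>\> add to $Q$ each remaining state that\\
\>\>\>\> (i) lost a player~2 predecessor and is now light, or\\
\>\>\>\> (ii) is in $S_1$, lost a successor, and has at most $L$ successors left\\[1ex]
{\bf Procedure} $\Local(v)$\\
\> To \emph{offer} a set is to append it to the list $\mathcal{L}$ if it is cheap,\\
\> disjoint from $B$, and not yet in $\mathcal{L}$.\\
\> 1. $\mathcal{L}:=$ the empty list; offer $\cl(\set{v})$\\
\> 2. {\bf for} each set $U$ of $\mathcal{L}$ in turn, including those appended meanwhile\\
\>\> 2.1 {\bf if} $U$ is a trap {\bf then return} $U$\\
\>\> 2.2 choose $x\in U\cap S_2$ with $E(x)\cap U=\emptyset$\\
\>\> 2.3 {\bf for} each light $y\in E(x)$ offer $\cl(U\cup\set{y})$\\
\> 3. {\bf return} $\emptyset$\\[1ex]
{\bf Procedure} $\Global$\\
\> 1. {\bf for} $j=0,\ldots,J$: {\bf if} $\Tr(X_j)\neq\emptyset$ {\bf then return} $\Tr(X_j)$\\
\> 2. {\bf return} $\emptyset$
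\end{tabbing}
\end{algorithm}

Every set in $\mathcal{L}$ is nonempty, avoids $B$, and contains all successors of
its player~1 states. Hence the state $x$ in step~2.2 of $\Local$ exists.

\begin{theorem}[Correctness of Algorithm~\ref{alg:first}]
Algorithm~\ref{alg:first} returns the winning set of player~2 in the input game.
\end{theorem}
\begin{proof}
Every iteration except the last either deletes the attractor of a trap, or shrinks $Q$
and leaves the graph unchanged. So the algorithm terminates. Since $2^JL\ge n$ and
$2^JM/n\ge M/L\ge|H|$, we have $X_J=S\setminus B$. The final graph therefore has no
trap, and the claim follows from Proposition~\ref{prop:remove}.
\qed
\end{proof}

\medskip\noindent{\bf Work analysis of Algorithm~\ref{alg:first}.}
For each state $u$ we store its successors, its predecessors, $P(u)$ and $P(u)\cap H$.
For each player~2 state we also store its light successors. These are doubly linked
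lists with lengths and cross pointers. A light state remains light until it is
deleted, so an edge enters and leaves each list at most once. Maintaining the lists
and executing step~2.3 of the main loop thus takes time $O(m)$ in total.

We begin with the local searches. A \emph{$v$-cone} is a set $U$ with $v\in U$ and
$\cl(U)=U$ in which every state is reachable from $v$ by a path inside $U$. All sets
offered by $\Local(v)$ are $v$-cones. To count cones we use Harris's
inequality~\cite{Har60}: if $D_1,\ldots,D_t$ are decreasing events determined by finitely
many independent random bits, then $\Pr[\bigcap_i D_i]\ge\prod_i\Pr[D_i]$. Here an
event is \emph{decreasing} if it continues to hold when a bit is changed from $1$ to~$0$.

\begin{lemma}\label{lem:count}
For every state $v$ there are at most $2^L$ cheap $v$-cones.
\end{lemma}
\begin{proof}
Choose independent uniform bits $\alpha_y$ for $y\in S$ and $\beta_x$ for $x\in S_2$.
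Call $y$ \emph{open} if $y$ is light, $\alpha_y=1$, and $\beta_x=1$ for all
$x\in P(y)$. Let $C$ be the set of states reachable from $v$ by a path all of whose
states are open. We show that
\[
\Pr[C=U]\ge 2^{-c(U)}\qquad\text{for every cheap $v$-cone $U$.}
\]
The events $C=U$ are disjoint, so this proves the lemma.

Let $F$ be the event that $\alpha_y=1$ for all $y\in U$ and $\beta_x=1$ for all
$x\in K(U)$. Its probability is $2^{-|U|-|K(U)|}$. If $F$ holds, then by (C2) all
states of $U$ are open, and so $U\subseteq C$. An edge that leaves $U$ starts in
$U\cap S_2\subseteq K(U)$. Its head is therefore either not light, and hence not open,
or in $N(U)\setminus U$. Consequently $C=U$ whenever $F$ holds and no state of
$N(U)\setminus U$ is open.

Conditioned on $F$, the bits not fixed by $F$ are independent and uniform. For
$y\in N(U)\setminus U$ put $z_y=2^{-|P(y)\setminus K(U)|}$. The event that $y$ is not
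open is decreasing, and its conditional probability is $1-z_y/2$. By convexity,
$2^{-z}\le 1-z/2$ for $0\le z\le1$. Harris's inequality now gives
\[
\Pr[C=U]\ \ge\ 2^{-|U|-|K(U)|}\prod_{y\in N(U)\setminus U}2^{-z_y}\ \ge\ 2^{-c(U)},
\]
as required.
\qed
\end{proof}

The random bits occur only in this proof; the algorithm does not use them. The sum in
the definition of the cost is needed for the lemma. Indeed, let $v\in S_2$ have $n-1$
successors $y$, each a player~1 state whose only edge is a self-loop. Then all $n-1$
cones $U=\set{v,y}$ have $|U|+|K(U)|=3$.

\begin{lemma}\label{lem:local}
$\Local(v)$ takes time $O(L^4\cdot 8^L)$. If $v$ lies in a cheap trap, then the
procedure returns a trap. Every trap that it returns contains $v$.
\end{lemma}
\begin{proof}
The last claim holds because all sets in $\mathcal{L}$ contain $v$. Let $T$ be a
cheap trap with $v\in T$, and suppose that the procedure returns $\emptyset$. By (C1)
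every subset of $T$ is cheap, so $\cl(\set{v})\subseteq T$ is in $\mathcal{L}$. Let $U$
be a largest subset of $T$ in the final list, and let $x$ be the state chosen for $U$
in step~2.2. Then $x$ has a successor $y\in T\setminus U$, which is light by (C2).
The set $\cl(U\cup\set{y})\subseteq T$ was offered and so belongs to $\mathcal{L}$.
This contradicts the choice of $U$.

By Lemma~\ref{lem:count} the list holds at most $2^L$ sets. Each of them causes at
most $L\cdot2^L$ offers by (C3), since the light successors of $x$ lie in $N(U)$.
It remains to handle the offer of a set $U'$ in time $O(L^3\cdot 2^L)$.
While computing the closure $U'$, we reject it as soon as it has more than $L$ states
or a state that is not light. We then compute $K(U')$ and reject if $|K(U')|>L$.
This takes time $O(L^2)$. By (C3) we may also reject if a state of $K(U')$ has more
than $L\cdot2^L$ light successors. Otherwise we list $N(U')$ in time
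$O(L^2\cdot 2^L)$ and evaluate each term of the sum in time $O(L)$. The number
$2^Lc(U')$ is an integer of $O(\log n)$ bits. Finally, comparing $U'$ with all sets in
$\mathcal{L}$ takes time $O(L\cdot 2^L)$.
\qed
\end{proof}

Deletions change both the family of traps and their costs. The next lemma shows that
rules (i) and (ii) account for both effects.

\begin{lemma}\label{lem:queue}
At the start of every iteration, every cheap trap contains a state of $Q$.
\end{lemma}
\begin{proof}
Initially $Q=S$. If $\Local(v)$ returns $\emptyset$, then by Lemma~\ref{lem:local} no
cheap trap contains $v$, so taking $v$ out of $Q$ preserves the claim.

Consider an iteration that replaces $G$ by $G'=G-A$, and mark objects of $G'$ by a
prime. All states that leave $Q$ in this iteration lie in $A$. Let $U$ be a cheap trap
of $G'$. If a state of $U$ lost a player~2 predecessor, then it is light in $G'$ by
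(C2), and rule~(i) adds it to $Q$. If a player~1 state of $U$ lost a successor, then it
has at most $|U|\le L$ successors left, and rule~(ii) adds it to $Q$.

In the remaining case $U$ is a trap of $G$ and $K(U)=K'(U)$. Let $y\in N(U)$. Then $y$
is a successor of a player~2 state that survives, so $y$ survives by
Proposition~\ref{prop:remove}. Since $P'(y)\subseteq P(y)$, we have $y\in N'(U)$, and
its term in $c'(U)$ is at least its term in $c(U)$. Hence $c(U)\le c'(U)\le L$. By
induction $U$ contained a state of $Q$ before the iteration. This state is not in $A$,
so it is still in $Q$.
\qed
\end{proof}

\begin{lemma}\label{lem:localtotal}
All calls of $\Local$ together take time $O(n^{3/2}\log^5 n)$.
\end{lemma}
\begin{proof}
Each call takes a state out of $Q$. A state is put into $Q$ once initially, at most
$L+1$ times by rule~(i), and at most $L$ times by rule~(ii). So there are $O(n\cdot L)$
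calls. The bound follows from Lemma~\ref{lem:local} and $8^L\le 8\sqrt{n}$.
\qed
\end{proof}

We pay for the global searches with the potential
\[
\Phi(G)=|S|+|S_2|+\sum_{y\in S}\big(2-2^{1-|P(y)|}\big)+\frac{nL}{M}\,|H\cap S| .
\]
Each summand is nonnegative and does not increase under deletions. Initially
$\Phi\le 5n$, because $|H|\le M/L$.

\begin{lemma}\label{lem:drop}
If $T$ is a trap and $A=\Attr_2(T)$, then
\[
\Phi(G)-\Phi(G-A)\ \ge\ c(T)+\frac{nL}{M}\,|K(T)\cap H| .
\]
\end{lemma}
\begin{proof}
We have $T\cup K(T)\subseteq A$ and $K(T)\subseteq S_2$. So the first, second and
fourth parts of $\Phi$ fall by at least $|T|$, $|K(T)|$ and $(nL/M)\cdot|K(T)\cap H|$,
respectively. Let $y\in N(T)$ and $r=|P(y)\setminus K(T)|$. Before the deletion
$|P(y)|\ge r+1$, so $y$ contributes at least $2-2^{-r}$ to the third part. Afterwards
$y$ is absent or has at most $r$ player~2 predecessors, so it contributes at most
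$2-2^{1-r}$. The difference is at least $2^{-r}$, which is the term of $y$ in $c(T)$.
\qed
\end{proof}

\begin{lemma}\label{lem:global}
All calls of $\Global$ together take time $O(n\cdot M/L)$.
\end{lemma}
\begin{proof}
The stored lengths give $X_j$ in time $O(n)$. We find all edges inside $X_j$ by
scanning three kinds of lists:
\begin{enumerate}
\item the successor lists of the states in $X_j\setminus H$, of total length at most $M$;
\item the successor lists of the states in $X_j\cap H\cap S_1$, of total length at most
$|H|\cdot 2^jL\le 2^jM$ by (a);
\item the lists $P(u)\cap H$ for $u\in X_j$, of total length at most $2^jM$ by (b).
\end{enumerate}
By Proposition~\ref{prop:trap} we obtain $\Tr(X_j)$ in time $O(2^jM)$. Summing a
geometric series, a call that stops at index $j$ takes time $O(2^jM)$. In particular,
the single call that returns $\emptyset$ takes time $O(2^JM)=O(n\cdot M/L)$.

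Suppose that a call stops at index $j$ and returns the trap $T=\Tr(X_j)$. We claim that
the ensuing deletion lowers $\Phi$ by at least $2^{j-1}L$. If $j=0$, then we use that $Q$
is empty: Lemma~\ref{lem:queue} gives $c(T)>L$, and Lemma~\ref{lem:drop} applies.
If $j\ge1$, then $X_{j-1}$ contains no trap, so some $u\in T$ violates (a) or (b) for
the index $j-1$. If it violates (a), then $u\in S_1$ and
$c(T)\ge|T|\ge|E(u)|>2^{j-1}L$. If it violates (b), then
$|K(T)\cap H|\ge|P(u)\cap H|>2^{j-1}M/n$. In both cases the claim follows from
Lemma~\ref{lem:drop}.

Hence the sum of $2^j$ over all calls that return a trap is at most $10n/L$, and these
calls take time $O(n\cdot M/L)$.
\qed
\end{proof}

We have $n\cdot M/L\le 6n\cdot\wh{m}/\log n$, and
$n^{3/2}\log^5n=O(n\cdot\wh{m}/\log n)$ because $\wh{m}\ge n$. Besides the lists, a
local search needs $O(n)$ words and a global search $O(m)$ words.
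Lemmas~\ref{lem:localtotal} and~\ref{lem:global} therefore give our main result.

\begin{theorem}[Running time of Algorithm~\ref{alg:first}]\label{thm:first}
On every game graph with $n\ge2$ states and $m$ edges, Algorithm~\ref{alg:first} solves
the B\"uchi game in space $O(m)$ and time
\[
O\Big(m+\frac{n}{\log n}\sum_{v}\min\set{d(v),\log n}\Big).
\]
In particular, the time is $O(\min\set{n\cdot m/\log n,\ n^2})$.
\end{theorem}

\begin{remark}
Compare Theorem~\ref{thm:first} with the bounds $m^2/\log m$,
$n\cdot m\cdot\log\delta/\log n$ and $n^2$ of~\cite{CJH03,CHP,CH14}. If $m=\omega(n)$,
then $\delta\ge m/n$ tends to infinity, and $n\cdot m/\log n$ is of smaller order than
the first two. If $m=o(n\log n)$, then it is of smaller order than the third.
For example, if all outdegrees are $\Theta(\sqrt{\log n})$, then the bound falls from
$O(n^2\log\log n/\sqrt{\log n})$ to $O(n^2/\sqrt{\log n})$.
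Uneven degrees give larger gains. If $\Theta(n/\log n)$ states have outdegree
$\Theta(\sqrt{n})$ and the others have bounded outdegree, then the best of the three
earlier bounds is $O(n^2)$, whereas Theorem~\ref{thm:first} gives $O(n^2/\log n)$.
\end{remark}

\section{Improved Algorithm for Few Player~1 States}\label{sec:second}

In this section we prove the bound in terms of $k=|S_1\cup E(S_2)|$, evaluated in the
input graph. We assume $k\ge2$.

We first make the players alternate. For each state $t$ that has a predecessor with
the same owner, we add a state $t'\notin B$ of the other player whose only successor is
$t$, and we redirect the edges from all such predecessors to $t'$. This preserves the
winner at every original state and at most doubles the number of edges. In the new
graph every edge joins states of different players, and player~1 owns exactly $k$
states. For the rest of the section this graph is the input graph. Every trap now
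contains a player~1 state, so the classical algorithm, which always deletes
$\Attr_2(\Tr(S\setminus B))$, takes time $O(k\cdot m)$.

\medskip\noindent{\bf Notation.}
Let
\[
\lambda=\log(4m),\qquad h=\Big\lfloor\frac{\log k}{8\log\lambda}\Big\rfloor,\qquad
\tau=\frac{h\cdot m}{k}.
\]
If $h\le1$, then $\log k<16\log\lambda$, and we run the classical algorithm, which
takes time $O(k\cdot m\cdot\log\lambda/\log k)$. So assume $h\ge2$. Then
\begin{equation}\label{eq:param}
h\le\lambda,\qquad \tau\ge1,\qquad \lambda^{8}\le\lambda^{4h}\le\sqrt{k}.
\end{equation}

The algorithm maintains a growing set $Y$ of player~1 states, called
\emph{candidates}. For $x\in S_2$ and $y\in S_1$ let
\[
Y(x)=E(x)\cap Y,\qquad w(x)=2^{\lfloor|Y(x)|/h\rfloor},\qquad
\load(y)=\sum_{x\in P(y)}w(x).
\]
By Proposition~\ref{prop:remove}, the set $Y(x)$ only grows while $x$ is present.

The algorithm also maintains a growing forest. Each node is labelled by a nonempty set
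$Z$ of at most $h$ candidates. We refer to a node by its label, although different
nodes may have the same label. A node is \emph{live} if no state of $Z$ has been
deleted. The \emph{exits} of a live node are the states of
\[
R(Z)=\set{x\in E(Z)\mid x\in B\ \text{ or }\ E(x)\cap Z=\emptyset}.
\]
While the node is live, $R(Z)$ changes only by losing deleted states. Candidates and
nodes are created by two rules, which are applied one instance at a time.
\begin{description}
\item[Rule 1.] If $y\in S_1\setminus(B\cup Y)$ satisfies $d(y)\le\tau$ and
$\load(y)\le\tau$, then add $y$ to $Y$ and create a root $\set{y}$.
\item[Rule 2.] Let $Z$ be a live node with $|Z|<h$ and $R(Z)\neq\emptyset$. If a
candidate $y\notin Z$ belongs to $Y(x)$ for at least $|R(Z)|/h$ exits $x$, and the node
has no child $Z\cup\set{y}$, then create this child.
\end{description}

\medskip\noindent{\bf Informal description of the algorithm.}
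Rule~1 admits a candidate only if its predecessors have small total weight. As a
result every player~2 state has few candidates among its successors, while a state that
is refused because of its load takes much weight with it when it is deleted. The forest
is a search for traps whose player~1 states are at most $h$ candidates. Such a trap has
to contain a successor of each exit, so it is enough to branch on candidates that serve
many exits. This keeps the number of children small over the whole run, and the forest
never has to be rebuilt. If the forest shows no trap, then
Algorithm~\ref{alg:second} performs one classical iteration.

\begin{algorithm}[t]
\caption{\bf B\"uchi games with $k$ player~1 states}
\label{alg:second}
\begin{tabbing}
aa \= aaa \= aaa \= aaa \kill
\> {\bf Input:} an alternating game graph $G$ with $h\ge 2$, and $B\subseteq S$.\\
\> {\bf Output:} a set $W$ of states.\\
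\> 1. $W:=\emptyset$; $Y:=\emptyset$; start with the empty forest\\
\> 2. {\bf loop}\\
\>\> 2.1 apply Rules 1 and 2 until neither applies\\
\>\> 2.2 {\bf if} some live node $Z$ has $R(Z)=\emptyset$ {\bf then} $T:=Z\cup E(Z)$\\
\>\> 2.3 {\bf else} $T:=\Tr(S\setminus B)$; {\bf if} $T=\emptyset$ {\bf then return} $W$\\
\>\> 2.4 $A:=\Attr_2(T)$; $W:=W\cup A$; $G:=G-A$
\end{tabbing}
\end{algorithm}

\begin{theorem}[Correctness of Algorithm~\ref{alg:second}]
Algorithm~\ref{alg:second} returns the winning set of player~2 in the input game.
\end{theorem}
\begin{proof}
Step~2.1 terminates, since the forest has at most $k$ roots, at most $k$ children for
each node, and at most $h$ levels. In step~2.2 the set $Z$ avoids $B$, and each state of
$E(Z)$ is a player~2 state outside $B$ with a successor in $Z$. So $Z\cup E(Z)$ is a
trap. Thus every iteration except the last deletes the attractor of a trap, and the
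final graph has no trap. The claim follows from Proposition~\ref{prop:remove}.
\qed
\end{proof}

\medskip\noindent{\bf Work analysis of Algorithm~\ref{alg:second}.}
For a player~2 state $x$ of the input graph, let $Y^*(x)$ and $w^*(x)$ be the values of
$Y(x)$ and $w(x)$ just before $x$ is deleted, or at the end of the run if $x$ survives.

\begin{lemma}\label{lem:weights}
We have $\sum_x w^*(x)\le 2m$, and $|Y^*(x)|\le h\lambda$ for every $x$.
\end{lemma}
\begin{proof}
Let
\[
\wh{w}(x)=1+\frac1h\sum_{0\le i<|Y(x)|}2^{\lfloor i/h\rfloor},
\]
and freeze this value when $x$ is deleted. With $q=\lfloor|Y(x)|/h\rfloor$ we have
$\wh{w}(x)\ge 1+(2^q-1)=w(x)$. Initially $\sum_x\wh{w}(x)=|S_2|\le m$. When Rule~1 admits
$y$, the value $\wh{w}(x)$ of each $x\in P(y)$ grows by $w(x)/h$, where $w(x)$ is the
weight before the admission. So the sum grows by $\load(y)/h\le m/k$. There are at most
$k$ admissions, which proves the first claim. In particular $2^q\le 2m$ at all times,
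and hence $|Y(x)|<(q+1)h\le h\lambda$.
\qed
\end{proof}

\begin{lemma}\label{lem:nodes}
At most $k^{3/2}$ nodes are created during the run.
\end{lemma}
\begin{proof}
Fix a node $Z$. List the exits that it has at its creation as $x_1,\ldots,x_r$ in
reverse order of deletion, with the states that are never deleted first and with ties
broken arbitrarily. Whenever Rule~2 is applied to the node, $R(Z)=\set{x_1,\ldots,x_p}$
for some $p\ge1$. The candidate $y$ of this application belongs to $Y^*(x_i)$ for at
least $p/h$ indices $i\le p$, and therefore
\[
\sum_{i\,:\,y\in Y^*(x_i)}\frac1i\ \ge\ \frac1h .
\]
By Lemma~\ref{lem:weights}, the sum of the left-hand side over all candidates $y$ is at
most $h\lambda\sum_{i\le r}1/i\le h\lambda^2$, since $r\le m$. So the node receives at
most $h^2\lambda^2\le\lambda^4$ children. There are at most $k$ roots and $h$ levels,
and so at most $k\cdot\lambda^{4h}\le k^{3/2}$ nodes by~\eqref{eq:param}.
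\qed
\end{proof}

\begin{lemma}\label{lem:forest}
All work outside step~2.3 takes time $O(k\cdot m/h)$.
\end{lemma}
\begin{proof}
Forming the traps of step~2.2, deleting attractors, and keeping the lists $Y(x)$ take
time $O(m)$. When $w(x)$ doubles or $x$ is deleted, we update the loads of the
successors of $x$. This happens $O(\lambda)$ times for each $x$ and takes time
$O(m\lambda)$ in total. We examine a state for Rule~1 initially and after every decrease
of its load.

Each node $Z$ stores $|R(Z)|$ and, for each candidate $y$ that occurs in the list
of one of its exits, the number of exits $x$ with $y\in Y(x)$. These counters are kept in
a balanced search tree. The counters of the candidates outside $Z$ that have no child yet
are also kept in a priority queue, so Rule~2 can be tested by inspecting the maximum.
Each player~2 state has pointers to the nodes of which it is an exit, and we update these
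nodes when its list grows or when it is deleted. A node that is created or updated is put
on a work list. When it is taken off, we test in time $O(h)$ whether it is live, and if
so whether Rule~2 applies or $R(Z)=\emptyset$. Nodes without exits are kept in a separate
list for step~2.2, from which we discard those that turn out to be no longer live.

Since candidates have outdegree at most $\tau$, creating a node involves at most $h\tau$
edges out of $Z$. For each $x\in E(Z)$ we decide whether $x$ is an exit by scanning
$Y(x)$, which suffices because $Z\subseteq Y$. Over the life of the node, each pair of an
exit $x$ and a candidate $y\in Y^*(x)$ causes at most one increment and one decrement,
each in time $O(\lambda)$. By Lemma~\ref{lem:weights} the work for one node is
$O(h\tau\cdot h\lambda\cdot\lambda)=O(\lambda^5m/k)$. By Lemma~\ref{lem:nodes}
and~\eqref{eq:param} the work for all nodes is
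$O(\lambda^5m\sqrt{k})=O(k\cdot m/\lambda^3)$. Both this and $O(m\lambda)$ are
$O(k\cdot m/h)$.
\qed
\end{proof}

\begin{lemma}\label{lem:classical}
Step~2.3 is executed at most $4k/h+1$ times.
\end{lemma}
\begin{proof}
Suppose that step~2.3 finds a trap $T$, and let $T_1=T\cap S_1\neq\emptyset$. We first
show that $|T_1|>h$ or $T_1\not\subseteq Y$. Assume the contrary. Every state of $T_1$
labels a live root, so we may choose a live node $Z\subseteq T_1$ with $|Z|$ maximal.
Since the test of step~2.2 failed, $R(Z)\neq\emptyset$. Each exit $x$ lies in $T$. Hence
$x\notin B$, so $x$ has no successor in $Z$, and it must have one in $T_1\setminus Z$.
It follows that $|Z|<h$ and that some $y\in T_1\setminus Z$ belongs to $Y(x)$ for at
least $|R(Z)|/h$ exits $x$. As Rule~2 does not apply, the child
$Z\cup\set{y}\subseteq T_1$ exists. It is live, which contradicts the choice of $Z$.

As Rule~1 does not apply either, one of the following cases holds.
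\begin{enumerate}
\item $|T_1|>h$. The states of $T_1$ are deleted, so this happens at most $k/h$ times.
\item Some $y\in T_1$ has $d(y)>\tau$. There are at most $m/\tau=k/h$ such states, and
each is deleted at most once.
\item Some $y\in T_1$ has $\load(y)>\tau$. Then all of $P(y)$ is deleted, and
$\sum_{x\in P(y)}w^*(x)>\tau$. By Lemma~\ref{lem:weights} this happens at most
$2m/\tau=2k/h$ times.
\end{enumerate}
One further execution finds no trap.
\qed
\end{proof}

By Proposition~\ref{prop:trap}, an execution of step~2.3 takes time $O(m)$. So by
Lemmas~\ref{lem:forest} and~\ref{lem:classical}, Algorithm~\ref{alg:second} runs in time
$O(k\cdot m/h)$. Together with the reduction to alternating graphs and the case
$h\le1$, this proves the second bound.

\begin{theorem}\label{thm:second}
A B\"uchi game on a game graph with $m$ edges and $k=|S_1\cup E(S_2)|\ge2$ can be solved
deterministically in time
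\[
O\Big(k\cdot m\cdot\frac{\log\log(4m)}{\log k}\Big).
\]
\end{theorem}

\begin{remark}
The bound of Theorem~\ref{thm:second} is $o(k\cdot m)$ whenever
$\log\log m=o(\log k)$, and in particular when $m$ is polynomial in $k$. It can also be
$o(n^2)$ on graphs in which every outdegree is large, where Theorem~\ref{thm:first} gives
only $O(n^2)$. For example, let each of $k$ player~1 states have $D$ player~2 successors
of its own, and let each of these have $D$ successors among the player~1 states, where
$\log k\le D\le k$. Then $n=\Theta(kD)$ and $m=\Theta(kD^2)$. The bound $k\cdot m$ and
the best of the bounds of~\cite{CJH03,CHP,CH14} are both of order $n^2$, whereas
Theorem~\ref{thm:second} gives $O(n^2\log\log n/\log n)$.
\end{remark}

\end{document}
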